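# Learning a Near-Optimal Assortment from Nearly Linearly Many Customers Under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer who displays at most $K$ of $N$ products to customers following an unknown Markov chain choice (MCC) model, and who observes only purchases. The model has order $N^2$ parameters, and even predicting the revenues of all two-product assortments to constant accuracy takes $\Omega(N^2)$ customers for fixed $K$. We show that optimization is much cheaper. Under a condition implied by the usual bounded-attraction assumption, a landmark based explore-then-commit algorithm (LandmarkETC) finds an $\varepsilon$-optimal assortment from $\tilde O(N\varepsilon^{-2}\min\{N,1/\varepsilon\})$ customers. This is optimal up to logarithms for every fixed $K\ge4$. With no condition on the chain, $N^{1+o(1)}$ customers suffice at fixed accuracy. The algorithm never estimates the transition matrix. It uses lower bounds on hitting probabilities that are valid for all pairs of products and accurate for most of the pairs that still matter.

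**Keywords:** online learning • assortment planning • Markov chain choice model • sample complexity • regret analysis

## 1. Introduction

Online retailers often choose a few products to display from a very large catalog. The best selection depends on how customers substitute, which must be learned from sales. The MCC model of Blanchet et al. (2016) describes substitution as a random walk over products that stops at the first one on display. It contains the multinomial logit (MNL) model, but has order $N^2$ parameters where MNL has $N$.

Li et al. (2024) gave the first learning algorithm for constrained assortment selection under this model. It tests order $N^2$ assortments, recovers the transition matrix, and commits to an assortment computed from the estimate. Its regret bound scales as $N^{3.5}T^{2/3}\log T$, and its bound against an $\alpha$-optimal benchmark scales as $N^7\log T$. Both have further constants that depend on $N$. The authors identify the quadratic number of parameters as an obstacle and suggest exploiting sparse substitution. They also ask whether the regret lower bound remains of order $\sqrt T$.

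This work asks whether the retailer must pay for the $N^2$ parameters at all. When the display is small, the answer is no, and sparsity is not needed.

### 1.1. Key Results and Contributions

Here $K$ and the constant $\kappa$ of Assumption 2 are fixed.

i. **Optimal exploration length.** An $\varepsilon$-optimal assortment can be found from $\tilde O(N\varepsilon^{-2}\min\{N,1/\varepsilon\})$ customers (Theorem 1). For $K\ge4$, no policy does better by more than logarithmic factors (Theorem 3). At fixed accuracy, the dependence on the catalog is thus nearly linear, as under MNL, and almost all pairs of products are never displayed together.

ii. **Arbitrary chains.** Without Assumption 2, $N^{1+o(1)}$ customers suffice at fixed accuracy (Theorem 2).

iii. **Separation from estimation.** Any method that first predicts all revenues to accuracy $1/100$ needs $\Omega(N^2)$ customers (Theorem 3).

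iv. **Regret.** The $\alpha$-regret is $\tilde O(N)$, and the regret is $\tilde O(\min\{N^{1/4}T^{3/4},N^{2/3}T^{2/3}\})$ (Corollary 1). For $K\ge4$ and $N\le T\le N^4$, every policy has worst-case regret $\Omega(N^{1/3}T^{2/3})$, so the MNL rate $\sqrt{NT}$ does not carry over (Theorem 3).

Our bounds on the exploration length match. Our regret bounds do not, and we leave that gap open.

### 1.2. Literature Review

**1.2.1. Static MCC Assortment Selection.** Blanchet et al. (2016) related the unconstrained problem to optimal stopping, and Feldman and Topaloglu (2017) developed its linear programming formulation. Our revenue certificate is a version of that program written in hitting probabilities. Désir et al. (2020) proved hardness and approximation results under constraints.

**1.2.2. Parameter Estimation.** Şimşek and Topaloglu (2018) proposed an expectation-maximization method, which Akcay et al. (2026) extended to panel data. Gupta and Hsu (2020) recovered the parameters from exact choice probabilities on $O(N^2)$ small assortments. The first identity in (2) below is a case of their Lemma 1. Yu et al. (2026) compared experimental designs for estimation numerically.

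**1.2.3. Online Learning.** Under capacitated MNL, the minimax regret is $\tilde\Theta(\sqrt{NT})$ (Chen and Wang 2018, Agrawal et al. 2019). Yang (2021) and Lee and Oh (2026) studied best-assortment identification under MNL. For unconstrained MCC models, Gallego and Lu (2021) avoided estimation by local search and obtained $O(N^2\log T)$ regret with a known gap. The closest work is Li et al. (2024). We know of no earlier guarantee for general MCC models that is subquadratic in $N$.

**1.2.4. Techniques.** Lemma 1 is classical potential theory (Kemeny et al. 1976). Hierarchies of random landmarks come from distance oracles (Thorup and Zwick 2005), and Durfee et al. (2019) sampled terminals to shorten random walks in a known graph. Lemma 3 adapts the game solvers of Grigoriadis and Khachiyan (1995) and Nemirovski et al. (2009). Discarding most candidates by inference from a sample follows Clarkson (1995) and Kane et al. (2017). The new ingredient is a one-sided completion of the hitting matrix of an unknown, nonreversible chain from nearly linearly many noisy entries (Propositions 1 and 2).

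### 1.3. Organization

Section 2 formulates the problem. Section 3 describes the algorithm, and Section 4 states the results and analyzes it. Section 5 proves the lower bounds, and Section 6 concludes. We write $[x]_+=\max\{x,0\}$, and $|\mu|$ for the total mass of a measure $\mu$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including the failure probability.

## 2. Problem Description and Model Formulation

### 2.1. Assortment Selection Under the MCC Model

Each product $i\in\mathcal N=\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$. A customer follows a Markov chain $X_0,X_1,\dots$ with initial law $\lambda$. From every state, the chain reaches the absorbing no-purchase state $0$ with probability one. Let $\rho$ be its transition matrix restricted to $\mathcal N$, and let $G=(I-\rho)^{-1}$. Self-loops are allowed.

Let $\sigma_S=\inf\{n\ge0:X_n\in S\}$. When offered $S$, the customer buys $X_{\sigma_S}$ if $\sigma_S<\infty$ and nothing otherwise. We write $\pi(i,S)$ for the purchase probabilities, and set
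$$r(S)=\sum_{i\in S}r_i\pi(i,S),\qquad V(S)=\max_{S'\subseteq S}r(S').$$

Let $\mathbb P_i$ denote the law of the chain started at $i$. Define the *visit probabilities*, the *hitting matrix* and, for $i\ne j$, the pairwise purchase probabilities by
$$h_j=\mathbb P(\sigma_j<\infty),\qquad H_{ij}=\mathbb P_i(\sigma_j<\infty)=G_{ij}/G_{jj},\qquad p_{ij}=\mathbb P(\sigma_i<\sigma_j).$$
Thus $h_j=\pi(j,\{j\})$ and $p_{ij}=\pi(i,\{i,j\})$. The strong Markov property at $\sigma_S$ gives
$$\sum_{i\in S}\pi(i,S)H_{ij}=h_j,\qquad j\in S.\tag{1}$$
For $S=\{i,j\}$, this yields
$$p_{ij}H_{ij}=h_j-p_{ji},\qquad h_i-h_jH_{ji}=p_{ij}(1-H_{ij}H_{ji}).\tag{2}$$

### 2.2. Static Problem

Let $\mathcal S$ be the known family of feasible assortments. Let $S^*$ maximize $r$ over $\mathcal S$, and put $r^*=r(S^*)$. An assortment $S\in\mathcal S$ is *$\varepsilon$-optimal* if $r(S)\ge r^*-\varepsilon$.

**Assumption 1.** *The family $\mathcal S$ is closed under taking subsets, contains every pair of products, and has no member larger than $K$, where $2\le K\le N$.*

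**Assumption 2.** *For a known $\kappa\in(0,1/2]$, we have $H_{ij}\le1-\kappa$ whenever $i\neq j$.*

Assumption 2 says that a customer who misses her first choice declines any single alternative with probability at least $\kappa$. With (2), it implies
$$\kappa p_{ij}\le h_i-h_jH_{ji}\le p_{ij},\qquad p_{ij}\ge h_i-(1-\kappa)h_j.\tag{3}$$

### 2.3. Online Problem

The retailer does not know $(\lambda,\rho)$. In period $t$, she offers $S_t\in\mathcal S$ to an independent customer and observes the purchase. The regret is
$$\mathsf{Reg}(T)=Tr^*-\mathbb E\sum_{t\le T}r(S_t).$$
The $\alpha$-regret $\mathsf{Reg}^\alpha(T)$ of Li et al. (2024) replaces $r^*$ by $\min\{r(S):S\in\mathcal S,\ r(S)\ge\alpha r^*\}$. An explore-then-commit policy experiments for at most $\tau$ periods and then offers one assortment $\hat S$.

## 3. LandmarkETC Algorithm

### 3.1. Challenges and Overview

With nearly linearly many customers, most pairs go untested, and an untested pair may consist of unexpectedly close substitutes. This cannot be ruled out. However, close substitution can only lower $V(S)$. To discard an assortment, it therefore suffices to have *lower* bounds on $H$.

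The Markov property supplies such bounds. Let $y^*$ be the law of the first visit to a set $L$ of landmarks, starting from $a$. Then $H_{ab}\ge\sum_{i\in L}y_i^*H_{ib}$ for every $b$. If $L$ and $b$ are sampled from the same distribution, the walk rarely meets $b$ before $L$, so the bound is nearly tight.

Different sources $a$ need different landmarks, and there may be too many entries $H_{ib}$ to measure. We bound those entries recursively, halving the number of sources at each level.

### 3.2. Description of LandmarkETC

Fix an accuracy $\varepsilon$ and a failure probability $\beta$, both in $(0,1/2]$. Every concentration estimate below is run with failure probability $\beta/\mathrm{poly}(N,1/\varepsilon,1/\kappa,1/\beta)$, so that all of them hold with probability at least $1-\beta/2$. A call to a subroutine is *clean* if its estimates hold. If the stated sample budget is exceeded, which happens only after an unclean call, the algorithm stops and commits arbitrarily.

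**3.2.1. Tests and Probes.** A *$\gamma$-test* of $(i,j)$ offers $\{i,j\}$ to $\tilde O(1/\gamma)$ customers and compares the frequency of $i$ with $3\gamma/4$. By a Chernoff bound, it accepts if $p_{ij}\ge\gamma$ and rejects if $p_{ij}<\gamma/2$.

A *$\gamma$-probe* of $(i,j)$ with tolerance $\delta\le1$ proceeds as follows.

- Offer $\{i,j\}$ until $i$ is bought, but at most $n=\lceil(2/\gamma)\log(4/\delta)\rceil$ times. Let $W$ be the number of offers.
- Offer $\{j\}$ once and $\{i,j\}$ once more. Let $Z$ be the first indicator of buying $j$ minus the second.
- Return $WZ$.

We have $|WZ|\le n$, and (2) gives
$$\mathbb E[WZ]=H_{ij}\bigl(1-(1-p_{ij})^n\bigr).\tag{4}$$
The last factor is at least $1-\delta/4$ when $p_{ij}\ge\gamma/2$. On diagonal pairs, tests accept and probes return $1$.

**3.2.2. Landmark Pass.** A pass computes lower bounds on the hitting matrix $F$ of some chain. Its inputs are sets $C\subseteq D\subseteq\mathcal N$, a known measure $\mu$ on $D\times C$, a tolerance $\delta\le1$, a test and a probe. We require:

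- **(P1)** The visit probabilities on $C$ are positive and within a factor two of one another.
- **(P2)** When clean, the test accepts every pair of a fixed set $\mathcal A$, where $C\times C\subseteq\mathcal A\subseteq D\times C$. The algorithm need not know $\mathcal A$.
- **(P3)** On pairs $(a,b)$ in $\mathcal A$ or accepted by a clean test, the probe has absolute value at most $B\ge1$ and mean within $\delta$ of $F_{ab}$.

Put $J=\lceil\log_2N\rceil$, $D_0=D$ and $\mu_0=\mu$. Run the following steps at levels $k=0,\dots,J$, omitting Steps 3 and 4 at level $J$.

*Step 1.* For $a\in D_k$, let $\nu_a$ be the row $\mu_k(a,\cdot)$ normalized to mass one, or zero if that row is zero. Call $(a,b)\in D_k\times C$ *heavy* if $k=J$ or $\nu_a(b)>\delta2^{-k-1}$, and *light* otherwise.

*Step 2.* Test each heavy pair. If it is rejected, set $\underline F^k_{ab}=0$. Otherwise average probes to obtain $\hat F_{ab}$ within $2\delta$ of $F_{ab}$, and set $\underline F^k_{ab}=[\hat F_{ab}-2\delta]_+$.

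*Step 3.* Draw fresh independent uniform variables $Y_j\in[0,1]$ for $j\in C$, shared by all sources. Set $D_{k+1}=\{j:Y_j\le2^{-k-1}\}$. For each $a\in D_k$, test the light pairs $(a,j)$ with $Y_j\le\nu_a(j)/\delta$. Let $L_a$ consist of the accepted $j$. Then $L_a\subseteq D_{k+1}$.

*Step 4.* Use Lemma 3 to find $y^a\ge0$, supported on $L_a$ and of mass at most one, with
$$\Bigl|\sum_iy^a_iF_{i\ell}-F_{a\ell}\Bigr|\le5\delta,\qquad\ell\in L_a.\tag{5}$$
Set $\mu_{k+1}(i,b)=\sum_{a:(a,b)\text{ light}}\mu_k(a,b)\,y^a_i$.

Finally, go back through levels $k=J-1,\dots,0$. For each light pair of level $k$, set
$$\underline F^k_{ab}=\Bigl[\sum_iy^a_i\underline F^{k+1}_{ib}-10\delta\Bigr]_+ .$$
Return $\underline F=\underline F^0$.

**3.2.3. Completion.** The routine $\mathrm{Complete}(\mu,\zeta)$ takes a measure $\mu$ of mass at most one on ordered pairs of distinct products. Put $\xi=\zeta/(c_0\log^2(N/\zeta))$, where $c_0$ is a large absolute constant.

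Offer singletons to obtain estimates with $|\hat h_i-h_i|\le\kappa\xi/16$. Call $i$ *popular* if $\hat h_i\ge2\xi$. Group the popular products into ordered classes by placing $\hat h_i$ in geometric intervals of ratio $1+\kappa/8$.

For each class $C$ and each $w\in\{\xi,2\xi,4\xi,\dots\}$ with $w\le2\min_{j\in C}\hat h_j$, run two passes with $\delta=\xi/w$.

- *Forward pass.* Take $F=H$, $D=\mathcal N$, and the restriction of $\mu$ to $D\times C$. Use $\gamma$-tests and $\gamma$-probes with $\gamma=\kappa w/4$. Record $\underline F_{ab}$ as a bound on $H_{ab}$.
- *Reverse pass.* Take $F_{ab}=h_bH_{ba}/h_a$. Let $D$ consist of the popular $a$ whose class is at most $C$ and with $\hat h_a\ge w/2$. Give $(a,b)\in D\times C$ mass $\mu(b,a)$. The test always accepts. The probe is $\hat h_b/\hat h_a$ times a $(\kappa\hat h_b)$-probe of $(b,a)$. Record $(1-\delta/7)(\hat h_a/\hat h_b)\underline F_{ab}$ as a bound on $H_{ba}$.

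Return as $\underline H_{ij}$ the largest recorded bound on $H_{ij}$, or zero if there is none. Set $\underline H_{jj}=1$.

**3.2.4. Exploration and Exploitation.** Given $\underline H$ and estimates $\hat h$ of accuracy $\zeta$, define the *certificate*
$$U(S)=\max_{x\ge0}\Bigl\{\sum_{i\in S}r_ix_i:\ \sum_{i\in S}x_i\underline H_{ij}\le\hat h_j+\zeta\ \ (j\in S),\quad\kappa x_i\le\hat h_i-\hat h_j\underline H_{ji}+2\zeta\ \ (i\ne j\in S)\Bigr\}.\tag{6}$$

The routine $\mathrm{Select}(\mathcal F)$ treats a subset-closed family $\mathcal F$ by brute force. Put $\varepsilon'=\varepsilon/(4K+2)$ and $\zeta'=\kappa^2\varepsilon'/(14K^2)$. Estimate $h_j$ and $p_{ij}$ within $\zeta'$ for all singletons and pairs in $\mathcal F$, and set
$$\underline H_{ij}=[\hat h_j-\hat p_{ji}-2\zeta']_+/(\hat p_{ij}+\zeta'),\qquad \underline H_{jj}=1.$$
Compute (6) with $\zeta'$ in place of $\zeta$. Return a maximizer of $U(S)-2\varepsilon'|S|$ over $\mathcal F$.

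**Algorithm 1** (LandmarkETC).

*Phase 1. Exploration.*

1. If $N\le1/\varepsilon$, set $\hat S=\mathrm{Select}(\mathcal S)$ and go to Phase 2.
2. Set $\zeta=\kappa^2\varepsilon/(36K^2)$, $R=\lceil c_0\log(N/\beta)\rceil$ and $\mathcal C=\mathcal S$. Estimate $h$ within $\zeta$.
3. While $|\mathcal C|>1$:
   - Let $\mu(i,j)$ be $K^{-2}$ times the fraction of sets in $\mathcal C$ containing both $i$ and $j$.
   - Run $\mathrm{Complete}(\mu,\zeta)$ independently $R$ times. Let $\underline H$ be the entrywise maximum.
   - Keep in $\mathcal C$ the $\lceil|\mathcal C|/2\rceil$ sets with the largest $U(S)$.
   - Add $R$ independent uniform members of the new $\mathcal C$ to a shortlist.
4. Add the last member of $\mathcal C$ to the shortlist. Set $\hat S=\mathrm{Select}(\mathcal F)$, where $\mathcal F$ consists of all subsets of shortlisted sets.

*Phase 2. Exploitation.* Offer $\hat S$ in every remaining period.

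## 4. Performance Analysis of LandmarkETC

Write $A=K^8\kappa^{-10}$. We have not optimized this factor.

**Theorem 1** (Nearly Linear Exploration). *Under Assumptions 1 and 2, Algorithm 1 commits to an $\varepsilon$-optimal assortment with probability at least $1-\beta$, after*
$$\tau=\tilde O\Bigl(A\,\frac{N}{\varepsilon^2}\min\Bigl\{N,\frac1\varepsilon\Bigr\}\Bigr)$$
*customers. It explores with singletons and pairs only.*

**Corollary 1** (Regret). *Under the same assumptions, suitable choices of $\varepsilon$ and $\beta$ give the following bounds.*

i. $\mathsf{Reg}(T)=\tilde O(\min\{(AN)^{1/4}T^{3/4},(AN^2)^{1/3}T^{2/3}\})$.

ii. *If $\alpha<1$ and a bound $0<\underline r\le r^*$ is known, then* $\mathsf{Reg}^\alpha(T)=\tilde O(AN/((1-\alpha)\underline r)^3)$.

iii. *If every suboptimal assortment loses at least a known $\Delta>0$, then* $\mathsf{Reg}(T)=\tilde O(AN/\Delta^3)$.

**Theorem 2** (Arbitrary Chains). *Under Assumption 1 alone, for every integer $J\ge1$, an $\varepsilon$-optimal assortment can be found with probability at least $1-\beta$ from*
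$$N^{1+1/J}\bigl(K\varepsilon^{-1}\log(N/\beta)\bigr)^{O(J)}$$
*customers. For fixed $K,\varepsilon,\beta$, the choice $J=\lceil\sqrt{\log N}\rceil$ gives $N^{1+o(1)}$.*

**Theorem 3** (Lower Bounds). *Fix $K\ge4$ and let $N\ge32K$. Let all revenues equal one, and let $\mathcal S=\{S:|S|\le K\}$. There is $c=c(K)>0$ such that the following hold for every adaptive policy, in the worst case over models satisfying Assumption 2 with $\kappa=1/2$.*

i. *For $\varepsilon\le c$, finding an $\varepsilon$-optimal assortment with probability $2/3$ requires at least $cN\varepsilon^{-2}\min\{N,1/\varepsilon\}$ customers.*

ii. $\mathsf{Reg}(T)\ge c\min\{T,\ N^{1/3}T^{2/3},\ N\sqrt T\}$.

iii. *Estimating the revenues of all pairs within $1/100$, with probability $2/3$, requires at least $2N(N-1)/K^2$ customers.*

**Remark 1** (On the Assumptions). For subset-closed families, Assumption 1 of Li et al. (2024) makes every pair feasible. Their Assumption 2 gives $\rho_{kj}\le\bar b\rho_{k0}$ for a known $\bar b$. Multiply this by the expected number of visits to $k$ before $\{j,0\}$ is reached from $i$, and sum over $k$. The result is $H_{ij}\le\bar b(1-H_{ij})$, so our Assumption 2 holds with $\kappa=\min\{1/2,1/(1+\bar b)\}$. The usual MNL condition that no weight exceeds the no-purchase weight gives $\kappa=1/2$. We need no lower bounds on $\lambda_i$, on $\rho_{i0}$, or on any singular value.

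**Remark 2** (Computation). Algorithm 1 runs in time polynomial in $|\mathcal S|$ and $\tau$, hence in polynomial time for fixed $K$. The method of Li et al. (2024) makes one call to a static optimizer, so it remains computationally preferable when $K$ is large.

### 4.1. Proof Outline

Section 4.2 shows that $U(S)$ always bounds $r(S)$ from above, and is close to or below $V(S)$ when $\underline H$ is accurate on $S$. Section 4.3 shows that the completion is valid everywhere and accurate on average. Section 4.4 combines these facts: if a round discards $S^*$, many of the retained sets must contain a near-optimal assortment. Theorem 2 is proved in Appendix B.

### 4.2. Revenue Certificates

**Lemma 1.** *(a) Let $f\ge0$ on $\mathcal N$ satisfy $f\ge\rho f$, and let $L\subseteq\mathcal N$. There is $c\in\mathbb R^L_+$ such that*
$$f(i)=\sum_{\ell\in L}H_{i\ell}c_\ell\quad(i\in L),\qquad\sum_{\ell\in L}h_\ell c_\ell\le\sum_i\lambda_if(i).$$
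*(b) On $\{i:h_i>0\}$, the matrix $\check H_{ab}=h_bH_{ba}/h_a$ is the hitting matrix of an absorbing chain with visit probabilities $h$.*

*Proof.* (a) Let $f_L(i)=\mathbb E_i[f(X_{\sigma_L});\sigma_L<\infty]$. Optional stopping gives $f_L\le f$, with equality on $L$. The vector $g=f_L-\rho f_L$ vanishes off $L$, and on $L$ it is at least $f-\rho f\ge0$. Therefore $f_L=Gg=\sum_{\ell\in L}H_{\cdot\ell}c_\ell$ with $c_\ell=G_{\ell\ell}g_\ell\ge0$. Averaging against $\lambda$ gives the inequality.

(b) Let $u=\lambda G$, so that $u_i=h_iG_{ii}$. Define $\check\rho_{ab}=u_b\rho_{ba}/u_a$ and $\check\lambda_a=u_a\rho_{a0}$. Both are substochastic, and $\sum_n(\check\rho^{\,n})_{ab}=u_bG_{ba}/u_a$. Dividing by the diagonal entry $G_{bb}$ gives $\check H_{ab}$. Finally, $\sum_a\check\lambda_a\check H_{ab}=h_b\sum_aG_{ba}\rho_{a0}=h_b$. □

Put $d_{ij}=H_{ij}-\underline H_{ij}$ and $e(S)=\sum_{i\ne j\in S}p_{ij}d_{ij}$.

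**Lemma 2.** *Suppose $0\le\underline H\le H$, $\underline H_{jj}=1$ and $\|\hat h-h\|_\infty\le\zeta$ on a set $S\in\mathcal S$. Then*
$$r(S)\le U(S)\le V(S)+2\kappa^{-2}\bigl(e(S)+K^2\zeta\bigr).$$

*Proof.* The vector $\pi(\cdot,S)$ is feasible in (6), by (1), (3) and $\pi(i,S)\le p_{ij}$. This proves the first inequality.

Let $f$ be the value function of optimal stopping with reward $r_i$ on $S$ and zero elsewhere. Then $f\ge\rho f$, $r_i\le f(i)\le1$ on $S$, and $\sum_i\lambda_if(i)=V(S)$. Lemma 1(a) gives $c\in[0,1]^S$ with
$$\sum_{j\in S}H_{ij}c_j\ge r_i\quad(i\in S),\qquad\sum_{j\in S}h_jc_j\le V(S).\tag{7}$$
Hence every feasible $x$ satisfies
$$\sum_ir_ix_i\le\sum_jc_j\sum_ix_iH_{ij}\le V(S)+2K\zeta+\sum_{i\ne j}x_id_{ij}.$$

If $h_i\ge h_j$, then (3) gives $x_i\le h_i+2\zeta\le p_{ij}/\kappa+2\zeta$. If $h_i<h_j$, the second constraint in (6) and (3) give
$$\kappa x_i\le p_{ij}+h_jd_{ji}+4\zeta\le p_{ij}+p_{ji}d_{ji}/\kappa+4\zeta.$$
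In both cases, $x_id_{ij}\le p_{ij}d_{ij}/\kappa+p_{ji}d_{ji}/\kappa^2+4\zeta/\kappa$. Sum over pairs and use $\kappa\le1/2$. □

### 4.3. Validity and Accuracy of the Completion

The next lemma, proved in Appendix A, implements Step 4. Its cost is linear in the number of landmarks, although the system has quadratically many coefficients.

**Lemma 3.** *Under (P2) and (P3), a vector $y^a$ satisfying (5) can be found with high probability from $\tilde O(|L_a|B^2/\delta^2)$ probes.*

A fit on the landmarks extends to every target, with no condition number.

**Lemma 4.** *Under (P1), if $y^a$ satisfies (5), then for every $b\in C$,*
$$-10\delta\le F_{ab}-\sum_iy^a_iF_{ib}\le10\delta+\mathbb P_a(\sigma_b<\sigma_{L_a}).$$
*Here probabilities refer to the chain with hitting matrix $F$.*

*Proof.* Write $L=L_a$ and $y_i^*=\mathbb P_a(\sigma_L<\infty,X_{\sigma_L}=i)$. The sum $\sum_iy_i^*F_{ib}$ is the probability of visiting $b$ at or after time $\sigma_L$. Therefore
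$$0\le F_{ab}-\sum_iy^*_iF_{ib}\le\mathbb P_a(\sigma_b<\sigma_L).\tag{8}$$
The right side is zero for $b\in L$. Thus (5) gives $|\sum_i(y^a_i-y^*_i)F_{i\ell}|\le5\delta$ for all $\ell\in L$.

Apply Lemma 1(a) to $f=F_{\cdot b}$. It gives $F_{ib}=\sum_{\ell\in L}F_{i\ell}c_\ell$ for $i\in L$, with $c\ge0$ and $\sum_\ell h_\ell c_\ell\le h_b$. By (P1), $\sum_\ell c_\ell\le2$. Hence $|\sum_i(y^a_i-y_i^*)F_{ib}|\le10\delta$. Combine this with (8). □

**Proposition 1.** *Under (P1)–(P3), a clean pass uses $\tilde O(N/\delta)$ tests and $\tilde O(NB^2/\delta^3)$ probes, and returns $0\le\underline F\le F$ on all of $D\times C$. Moreover,*
$$\mathbb E\Bigl[\mathbf 1_{\rm clean}\sum_{(a,b)\in\mathcal A}\mu(a,b)(F_{ab}-\underline F_{ab})\Bigr]\le21(J+1)\,\delta\,|\mu|.$$

*Proof. Cost.* Chernoff bounds give $|D_k|=\tilde O(N2^{-k})$, and $\tilde O(1/\delta)$ landmark candidates per source. We include these events in cleanliness. At a level $k<J$, each source has at most $2^{k+1}/\delta$ heavy pairs. At level $J$, there are $\tilde O(N)$ pairs in all. Each level thus has $\tilde O(N/\delta)$ heavy pairs and landmarks, at a cost of $\tilde O(B^2/\delta^2)$ probes each.

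*Validity.* Step 2 gives $\underline F^k\le F$ on heavy pairs. On light pairs, it follows from Lemma 4 by downward induction on $k$.

*Accuracy.* Work on the clean event, and let $d^k=F-\underline F^k\ge0$. A heavy pair in $\mathcal A$ has $d^k_{ab}\le4\delta$. By Lemma 4, a light pair has
$$d^k_{ab}\le20\delta+\mathbb P_a(\sigma_b<\sigma_{L_a})+\sum_iy^a_id^{k+1}_{ib}.$$

Let $I_a$ be the set of $b$ for which $(a,b)$ is light and in $\mathcal A$. Let $L'_a=\{j\in I_a:Y_j\le\nu_a(j)/\delta\}$, which is contained in $L_a$ by (P2). Define
$$\Phi_k=\sum_{(a,b)\in\mathcal A}\mu_k(a,b)d^k_{ab},\qquad\Psi_k=\sum_a\sum_{b\in I_a}\mu_k(a,b)\,\mathbb P_a(\sigma_b<\sigma_{L_a'}).$$
We have $|\mu_k|\le|\mu|$, and $\mu_{k+1}$ is supported on $C\times C\subseteq\mathcal A$. With $\Phi_{J+1}=0$, it follows that
$$\Phi_k\le20\delta|\mu|+\Psi_k+\Phi_{k+1}.\tag{9}$$

It remains to bound $\mathbb E\Psi_k$, which we do without conditioning on cleanliness. Fix $\mu_k$, a source $a$, and a trajectory from $a$. List the members of $I_a$ on this trajectory in order of first visit as $j_1,j_2,\dots$, and put $q_s=\nu_a(j_s)/\delta\le1$. The event $\sigma_{j_s}<\sigma_{L'_a}$ requires that none of $j_1,\dots,j_s$ lie in $L_a'$. Averaging over the fresh variables $Y$, the $\nu_a$-mass of these events is
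$$\sum_s\nu_a(j_s)\prod_{s'\le s}(1-q_{s'})\le\delta\sum_sq_s\prod_{s'<s}(1-q_{s'})\le\delta .$$
Thus $\mathbb E\Psi_k\le\delta|\mu|$. Summing (9) over levels completes the proof. □

**Proposition 2** (One-Sided Completion). *A clean call of $\mathrm{Complete}(\mu,\zeta)$ uses $\tilde O(N\kappa^{-4}\zeta^{-3})$ customers and returns $0\le\underline H\le H$. Moreover,*
$$\mathbb E\Bigl[\mathbf 1_{\rm clean}\sum_{i\ne j}\mu(i,j)\,p_{ij}d_{ij}\Bigr]\le\zeta .$$

*Proof.* Condition on accurate estimates $\hat h$. Popular products satisfy $|h_i/\hat h_i-1|\le\kappa/32$. If $i\neq j$ are popular and the class of $i$ is at least that of $j$, then $h_i\ge(1-\kappa/4)h_j$. This proves (P1), and with (3) it gives
$$p_{ij}\ge\tfrac34\kappa h_i\ge\tfrac12\kappa\hat h_i.\tag{10}$$

*Forward passes.* Let $\mathcal A$ consist of the diagonal pairs and the pairs with $p_{ab}\ge\kappa w/4$. By (10), it contains $C\times C$. By (4), (P3) holds with $B=\tilde O(1/(\kappa w))$.

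*Reverse passes.* By Lemma 1(b), $F$ is a hitting matrix. Take $\mathcal A=D\times C$. On $D$, we have $|h_a/\hat h_a-1|\le\delta/16$. Hence $\theta=(h_a/\hat h_a)/(h_b/\hat h_b)$ and its reciprocal both lie within $\delta/7$ of one. Also,
$$(\hat h_b/\hat h_a)H_{ba}=\theta F_{ab}.$$
By (4) and (10), the probe has bias at most $\delta/7+\delta/4$. Its absolute value is $\tilde O(1/(\kappa\hat h_a))$, so again $B=\tilde O(1/(\kappa w))$. The displayed identity also shows that the recorded bound is at most $H_{ba}$, and that
$$p_{ba}d_{ba}\le h_bd_{ba}\le h_a\Bigl(F_{ab}-\frac{1-\delta/7}{\theta}\underline F_{ab}\Bigr)\le h_a(F_{ab}-\underline F_{ab}+\delta).\tag{11}$$

*Cost.* Each test or probe uses $\tilde O(1/(\kappa w))$ customers. By Proposition 1, a pass therefore uses $\tilde O(N/(\kappa w\delta)^3)=\tilde O(N/(\kappa\xi)^3)$. There are $\tilde O(1/\kappa)$ passes.

*Accuracy.* Each pair $(i,j)$ falls into one of three cases.

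- If $i$ or $j$ is not popular, or $p_{ij}<\xi$, then $p_{ij}d_{ij}\le p_{ij}H_{ij}\le\min\{h_i,h_j,p_{ij}\}\le3\xi$.
- Otherwise, suppose the class of $i$ is at most the class $C$ of $j$. Choose $w\le p_{ij}<2w$. The forward pass $(C,w)$ exists, since $w\le h_i\le2\min_C\hat h$. The pair lies in its set $\mathcal A$, and $p_{ij}d_{ij}\le2w(F_{ij}-\underline F_{ij})$.
- In the remaining case, let $C$ be the class of $i$, and choose $w\le\hat h_j<2w$. The reverse pass $(C,w)$ contains $(j,i)$. By (11), $p_{ij}d_{ij}\le3w(F_{ji}-\underline F_{ji}+\delta)$.

Since $w\delta=\xi$, Proposition 1 bounds the expected contribution of a pass by $O(\xi\log N)$ times its input mass. For each $w$ and direction, these masses sum to at most one over the classes. The total is $O(\xi\log N\log(2/\xi))$, which is at most $\zeta$ for large $c_0$. □

### 4.4. Proof of the Performance of LandmarkETC

*Proof of Theorem 1.* We first analyze a clean call of Select. Its numerator lies in $[p_{ij}H_{ij}-4\zeta',p_{ij}H_{ij}]$, and its denominator is positive and lies in $[p_{ij},p_{ij}+2\zeta']$. Hence $\underline H\le H$ and $p_{ij}d_{ij}\le6\zeta'$. Lemma 2 gives $r\le U\le V+\varepsilon'$ on $\mathcal F$.

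Suppose a proper subset $S'$ of the output $\hat S$ attained $V(\hat S)$. Then $U(S')\ge U(\hat S)-\varepsilon'$, so $S'$ would have a strictly higher penalized score. Thus
$$r(\hat S)=V(\hat S)\ge U(\hat S)-\varepsilon'\ge\max_{\mathcal F}r-(2K+1)\varepsilon'=\max_{\mathcal F}r-\varepsilon/2.\tag{12}$$
This settles the case $N\le1/\varepsilon$, with $\tilde O(N^2K^6\kappa^{-4}\varepsilon^{-2})$ customers.

Otherwise there are $\lceil\log_2|\mathcal S|\rceil=O(K\log N)$ rounds. Fix one, and condition on the past. By Proposition 2 and Markov's inequality, a call of Complete is both clean and has error above $2\zeta$ with probability at most $1/2$. Apart from unclean calls and an event of probability $2^{-R}$, we therefore have $\underline H\le H$ and $\sum\mu(i,j)p_{ij}d_{ij}\le2\zeta$.

The average of $e(S)$ over the candidates is then at most $2K^2\zeta$. At least half of the retained sets have $e(S)\le8K^2\zeta$. Except with probability $2^{-R}$, one such set $S$ is shortlisted. If this round discards $S^*$, Lemma 2 gives
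$$V(S)\ge U(S)-18K^2\zeta/\kappa^2\ge U(S^*)-\varepsilon/2\ge r^*-\varepsilon/2 .$$
If no round discards $S^*$, it is shortlisted at the end. In either case, (12) shows that $\hat S$ is $\varepsilon$-optimal. The choice of $R$ makes the total failure probability at most $\beta$.

The rounds use $\tilde O(KN\kappa^{-4}\zeta^{-3})=\tilde O(NK^7\kappa^{-10}\varepsilon^{-3})$ customers. The final selection involves $\tilde O(K^3)$ pairs and uses $\tilde O(K^9\kappa^{-4}\varepsilon^{-2})$ customers. Since $K\le N$, the bound follows. □

*Proof of Corollary 1.* Take $\beta=1/(2T)$. The regret is at most $\tau+\varepsilon T+1$, and optimizing $\varepsilon$ gives (i). For (ii), take $\varepsilon=(1-\alpha)\underline r/2$. For (iii), take $\varepsilon=\Delta/2$. In these two cases, a successful commitment loses nothing against the benchmark, so the total is at most $\tau+1$. □

## 5. Lower Bounds

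This section proves Theorem 3.

### 5.1. A Block That Hides One Pair

Take $m$ products, distinct $a,b$ among them, and $v\in(0,1]$. Put $s=v/(1+mv)$, so that $s\ge v/(2m)$. For $z\in[-1/4,s]$, put $\psi=z/(1+zs)\in(-1,s]$. With $\mathbf e_a,\mathbf e_b$ the coordinate vectors, define
$$\rho=s\mathbf 1\mathbf 1^\top-\psi(\mathbf e_a-s\mathbf 1)(\mathbf e_b-s\mathbf 1)^\top,\qquad\lambda=s\bigl(\mathbf 1+\psi(\mathbf e_b-s\mathbf 1)\bigr)^\top .$$

The entries of $(\mathbf e_a-s\mathbf 1)(\mathbf e_b-s\mathbf 1)^\top$ lie in $[-s,1]$, so $\rho\ge0$. The exit probabilities are $(I-\rho)\mathbf 1=(1-ms)(\mathbf 1+\psi(\mathbf e_a-s\mathbf 1))>0$. The vector $\lambda$ is positive, with mass $ms+\psi s(1-ms)<1$. This is therefore an MCC model.

The Sherman–Morrison formula gives
$$G=I+v\mathbf 1\mathbf 1^\top-z\,\mathbf e_a\mathbf e_b^\top,\qquad\lambda G=v\mathbf 1^\top .$$
Substituting into (1), with $\pi(0,S)$ the no-purchase probability, we obtain
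$$\pi(j,S)=v\,\pi(0,S)+z\,\pi(a,S)\mathbf 1\{j=b\},\qquad j\in S.$$
The block thus behaves as an MNL model with all weights $v$, with one exception. When both $a$ and $b$ are offered, $b$ has weight $v(1+z)$.

### 5.2. Many Blocks in Series

Let $K\le m\le N/2$, and let $\chi>0$ be a small constant depending only on $K$. Put $\omega=1-(K-2)\chi$ and $v=\chi/(\omega-\chi)$.

Form $\lfloor N/(2m)\rfloor$ layers, each with one block of $m$ products and $K-2$ further products called *keys*. Leftover products are never visited and lead directly to $0$. A customer passes through the layers in order. In each layer, independently, she visits exactly one key, with probability $\chi$ for each, or else runs the block's chain. This defines a Markov chain on products.

In the *null model*, every block has $z=0$. Each product in a layer is visited with probability $\chi$. Two products are both visited with probability

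- $\chi^2$ if they are in different layers;
- $0$ if they are in the same layer and one is a key;
- $2\omega v^2/((1+v)(1+2v))=2\chi^2+O_K(\chi^3)$ if they are in the same block.

Off-diagonal hitting probabilities are at most $2\chi$, so three products are all visited with probability $O(\chi^3)$. Suppose a feasible set $S$ of layer products has $n_1$ pairs in different layers and $n_2$ pairs in the same block. The Bonferroni inequalities give, uniformly in $m$ and $N$,
$$r(S)=|S|\chi-(n_1+2n_2)\chi^2+O_K(\chi^3).$$

Call $S$ *complete* if it consists of all keys of one layer and two products of that layer's block. Complete sets have equal revenues and $n_1+2n_2=2$. Any other set of $K$ layer products either has $n_1\ge K-1\ge3$ or has $n_2\ge3$. For small $\chi$, complete sets are therefore optimal.

For each ordered pair $(a,b)$ in a common block, define an *alternative* by giving that block a parameter $0<z\le v/(2m)$. There are $M\ge Nm/8\ge4K^2$ alternatives. All these models satisfy Assumption 2 with $\kappa=1/2$.

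Under alternative $(a,b)$, the complete set containing $a$ and $b$ gains
$$\frac{\omega}{1+2v}-\frac{\omega}{1+2v+vz}\ge\frac{vz}2$$
for small $\chi$. Assortments that miss $a$ or $b$ have unchanged choice probabilities. They are therefore suboptimal by at least $vz/2$.

### 5.3. Proof of Theorem 3

A purchase is a function of the independent outcomes of the layers. When $a$ and $b$ are both offered, only one layer's outcome law changes, with likelihood ratio between $1/(1+z)$ and $1+z$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives at most $z^2$ per such offer.

Let $n_{ab}$ count these offers during $n$ periods, so that $\sum n_{ab}\le K^2n$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ab})\le z^2\mathbb E_0n_{ab}$, where $\mathbb P_0$ now refers to the null model. For any feasible $\hat S$ chosen from the history, the inequalities of Pinsker and Jensen give
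$$\frac1M\sum_{(a,b)}\mathbb P_{ab}(a,b\in\hat S)\le\frac{K^2}M+\sqrt{\frac{z^2K^2n}{2M}}\le\frac12\qquad\text{if }n\le\frac{Nm}{64K^2z^2}.\tag{13}$$

(i) Take $z=4\varepsilon/v$ and $m=\lfloor\min\{N/2,v/(2z)\}\rfloor$, which is at least $K$ for small $\varepsilon$. An $\varepsilon$-optimal assortment must contain $a$ and $b$. By (13), success with probability $2/3$ requires $n>Nm/(64K^2z^2)$, as claimed.

(ii) Take
$$m=\max\bigl\{K,\lfloor\min\{N/2,(T/N)^{1/3}\}\rfloor\bigr\},\qquad z=\min\Bigl\{\frac v{2m},\sqrt{\frac{Nm}{64K^2T}}\Bigr\}.$$
Apply (13) to each $S_t$. The average regret over alternatives is at least $Tvz/4$, which is $\Omega_K(\min\{T/m,\sqrt{NmT}\})$. The three ranges of $m$ give the three terms of the bound.

(iii) Use a single block and no keys, with $m=N$ and $v=1/2$. Compare $z=0$ with $z=-1/4$. Off-diagonal hitting probabilities are at most $1/2$, and $r(\{a,b\})$ changes from $1/2$ to $7/15$. A successful estimator forces total variation distance at least $1/3$ between the null and every alternative. Likelihood ratios lie in $[3/4,4/3]$, so each offer containing $a$ and $b$ contributes divergence at most $1/9$. Pinsker's inequality gives $\mathbb E_0n_{ab}\ge2$. Summing over ordered pairs yields $K^2n\ge2N(N-1)$. □

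## 6. Conclusion

With a small display, the number of customers needed to optimize under the MCC model grows nearly linearly in the catalog at fixed accuracy. The number needed to predict grows quadratically. The difference arises because optimization requires only lower bounds on substitution, and the Markov property supplies these for pairs that are never tested.

Several questions remain. For $N\le T\le N^4$ and fixed $K\ge4$, the minimax regret lies between $N^{1/3}T^{2/3}$ and $N^{1/4}T^{3/4}$, up to logarithms. By Theorem 3(i), an analysis that charges a constant for every exploration period cannot improve the upper bound. The best dependence on $K$ is open, as is the exact rate for $K\in\{2,3\}$. Finally, our lower-bound instances need not have attraction ratios $\rho_{ij}/\rho_{i0}$ bounded independently of $N$, and that subclass may admit faster rates.

## Appendix A. Proof of Lemma 3

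Write $L=L_a$, and assume it is nonempty. Let $\tilde F$ be the matrix of probe means, with an added zero row indexed by $0$. Consider the zero-sum game with rows $i\in L\cup\{0\}$, columns $(\ell,\pm)$ for $\ell\in L$, and payoffs
$$Q_{i,(\ell,\pm)}=\pm(\tilde F_{i\ell}-\tilde F_{a\ell}).$$
The row player minimizes. The hitting law $y^*$ in (8), with its remaining mass on row $0$, holds every column to at most $2\delta$.

Both players run exponential weights for $n$ rounds, with mixed strategies $y_t$ and $x_t$. In round $t$, draw a row from $y_t$ and a column from $x_t$. Estimate all entries of that row and that column with $O(|L|)$ fresh probes. This gives conditionally unbiased estimates of $y_t^\top Q$ and $Qx_t$, with entries bounded by $2B$. The column player uses the first as gains, and the row player uses the second as losses.

Each player's regret on the estimated vectors is $O(B\sqrt{n\log(2|L|)})$. Apply the Azuma–Hoeffding inequality to each pure strategy and to each player's own payoff sequence. For $n=\tilde O(B^2/\delta^2)$, the time averages $\bar y,\bar x$ then satisfy, with high probability,
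$$\max_j(\bar y^\top Q)_j\le\frac1n\sum_ty_t^\top Qx_t+\frac\delta2\le\min_i(Q\bar x)_i+\delta\le3\delta .$$
Let $y^a$ be the restriction of $\bar y$ to $L$. Replacing $\tilde F$ by $F$ adds at most $2\delta$, which gives (5). □

## Appendix B. Proof of Theorem 2

We may assume $J\le\lceil\log_2N\rceil$. Put $\xi=\varepsilon/(12K)$ and $\gamma=\xi\varepsilon/(c_0K^2)$. Estimate $h$ within $\gamma$, and let $C=\{i:\hat h_i\ge2\xi\}$. Then $h_i\ge\xi$ on $C$ and $h_i\le3\xi$ elsewhere. Removing products does not reduce the sales of the others, so $r(S^*\cap C)\ge r^*-\varepsilon/4$. We restrict attention to assortments inside $C$, and replace Lemma 2 and Proposition 2.

**Step 1: Certificates.** In (6), keep only the first family of constraints, with slack $\gamma$. Let $e'(S)$ be the sum of $d_{ij}$ over distinct $i,j\in S$ with $p_{ij}\ge\gamma$. We claim that
$$r(S)\le U(S)\le V(S)+4\bigl(K\gamma+e'(S)\bigr)/\xi.\tag{14}$$

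The first inequality follows from (1). For the second, draw an arc $j\to i$ within $S$ when $p_{ij}<\gamma$. This graph is acyclic. Indeed, if the walk visits a cycle, the first product it visits there comes before that product's predecessor on the cycle. This has probability at most $K\gamma<\xi$, contradicting $h\ge\xi$ on $C$.

From any $j$, follow arcs to a sink $j'$, possibly $j$ itself. The inequality $p_{ik}\le p_{ij}+p_{jk}$ and (2) give $h_jH_{jj'}\ge h_{j'}-K\gamma$. Also, $H_{ij}H_{jj'}\le H_{ij'}$ for all $i$. Since $j'$ is a sink, every pair $(i,j')$ with $i\ne j'$ is counted in $e'(S)$. Any feasible $x$ has $x_i\le2$, and hence
$$\sum_ix_iH_{ij}\le h_j\,\frac{h_{j'}+2\gamma+2e'(S)}{h_{j'}-K\gamma}\le h_j\Bigl(1+\frac{4(K\gamma+e'(S))}{\xi}\Bigr).$$
Now (7), which does not use Assumption 2, proves (14).

**Step 2: Completion.** Run one forward pass with $D=C$ and levels $0,\dots,J$, with four changes.

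(a) Replace $2^{-k-1}$ by $N^{-(k+1)/J}$. Each level now has $\tilde O(N^{1+1/J}/\delta)$ heavy pairs. Let $\bar m=\tilde O(1/\delta)$ be the bound on the number of landmarks per source.

(b) Put $\gamma_0=\gamma$ and $\gamma_{k+1}=\gamma_k\delta/(4\bar m)$. At level $k$, use $\gamma_k$-tests and $\gamma_{k+1}$-probes. In the analysis, use the set $\mathcal A_k$ of diagonal pairs and pairs with $p_{ab}\ge\gamma_k$.

(c) Before fitting, apply a $2\gamma_{k+1}$-test to every pair in $L_a\times L_a$. Delete each landmark $i$ for which some $(i,\ell)$ is rejected. All pairs needed for the fit can then be probed.

(d) Run the fits and their probes with tolerance $\xi\delta$. Lemma 4 remains valid, because its coefficients now satisfy $\sum_\ell c_\ell\le1/\xi$.

Validity follows as in Proposition 1. There are two new errors in (9).

The first comes from deletion. A deleted landmark $i$ has $p_{i\ell}<2\gamma_{k+1}$ for some other landmark $\ell$. If $a\notin L_a$, the Markov property gives $p_{i\ell}\ge p_{a\ell}y_i^*\ge\gamma_ky_i^*/2$, where $y^*$ is the hitting law before deletion. Thus $y_i^*\le\delta/\bar m$, and deletion raises $\mathbb P_a(\sigma_b<\sigma_{L_a})$ by at most $\delta$. If $a\in L_a$, then $a$ survives and this probability stays zero.

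The second comes from mass moving from $\mathcal A_k$ to the complement of $\mathcal A_{k+1}$. For fixed $a$ and $i$, let $\mathcal B_{ai}=\{b\in I_a:(i,b)\notin\mathcal A_{k+1}\}$. If any member of $\mathcal B_{ai}$ is drawn as a landmark of $a$, then $i$ does not survive. None is drawn with probability at most $\exp(-\nu_a(\mathcal B_{ai})/\delta)$. By a union bound over $(a,i)$, which we include in cleanliness, every survivor has $\nu_a(\mathcal B_{ai})=\tilde O(\delta)$. Since deficits are at most one, this costs $\tilde O(\delta)|\mu|$.

Hence (9) holds with $\tilde O(\delta)$ in place of $20\delta$. The pass returns $\underline H\le H$ with
$$\mathbb E\Bigl[\mathbf 1_{\rm clean}\sum_{p_{ij}\ge\gamma}\mu(i,j)d_{ij}\Bigr]=\tilde O(\delta),$$
using $\tilde O(N^{1+1/J})\,\mathrm{poly}(1/\gamma_J)$ customers.

**Step 3: Selection.** Repeat the proof of Theorem 1 at accuracy $\varepsilon/2$, with (14) in place of Lemma 2 and $e'$ in place of $e$. For large $c_0$, the term $4K\gamma/\xi$ is at most half the tolerance required by Select. In Select, $p_{ij}d_{ij}\le6\zeta'$ gives $e'(S)\le6K^2\zeta'/\gamma$. It therefore suffices to take $1/\zeta'$ and $1/\delta$ polynomial in $K\varepsilon^{-1}\log(N/\beta)$. Then $1/\gamma_J=(K\varepsilon^{-1}\log(N/\beta))^{O(J)}$, which gives the stated bound. □
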